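# Exact Limits of Supervisory Compensation for Resilience of Discrete-Time Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which discrete-time linear networks can be protected, by a supervisor with prescribed sensors and actuators, against all changes of the local controllers that keep the isolated subsystems stable. The supervisor and the local controllers may be nonlinear, time-varying and randomized, with no bound on their gains. We first show that protection is possible if and only if a stabilizing linear time-invariant compensator can turn the network into a cascade. For $N$ subsystems, this amounts to $N$ disturbance decoupling conditions in some ordering. If a nominally stabilizable network violates this condition, one explicit attack prevents convergence under every supervisor, almost surely and from almost every initial state. The attack uses only local models and no communication. Unless the obstruction lies on the unit circle, a second attack, with uniformly exponentially stable local loops, forces exponential divergence. Finally, we show that deciding whether protection is possible is NP-hard, and we find the least number of freely chosen sensors and actuators for output-coupled single-input single-output subsystems.

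## I. Introduction

Power grids and other large infrastructures are operated by many local controllers. These controllers are retuned, replaced and sometimes compromised, and a new controller is often validated only against a model of its own subsystem. The network operator, who has a limited set of trusted sensors and actuators, must nevertheless keep the whole system stable.

In [1], Sadamoto et al. have called a linear network *weakly resilient* if it is stable for all locally stabilizing linear controllers. For two continuous-time subsystems with scalar ports, they have characterized this property by a cascade structure. Building on [2], they have also given a compensator that creates a cascade by actuating the plant and rewriting the local measurements. Retrofit control [3] obtains modularity by restricting the local controllers instead, and [4] studies networks that lose authority over some actuators. These works do not determine when given trusted channels suffice. Nor do they tell whether a supervisor that detects, learns or randomizes can succeed where no cascade can be formed.

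On the other hand, linear and nonlinear control have been compared in other settings. In [5], nonlinear time-varying control has been shown not to improve the optimal induced norm of a linear plant. In [6], absolute stabilizability under structured uncertainty by nonlinear control has been shown to imply the same by linear control. These results concern uniform quadratic bounds, and the harmful disturbance is chosen after the controller. Without uniform bounds, adaptation can stabilize unknown time-invariant plants [7]. Nonlinear control can also beat linear control under multiplicative noise [8].

This paper solves the existence problem for discrete-time linear networks with any number of multivariable subsystems and any trusted channels. We show that some causal supervisor withstands all locally stabilizing controllers, including time-varying ones, exactly when a stabilizing linear time-invariant (LTI) compensator can form a cascade. In the converse, the attack is fixed *before* the supervisor. Each attacker knows only its own subsystem, and the supervisor may know the attack law.

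Several tools come from earlier work. The decoupling problem is that of [9], and common solutions of decoupling equations are studied in [10], [11]. Hiding a disturbance until it is too late to cancel it is the classical idea behind results such as [5]. Bounds on conditional densities, combined with quantized magnitudes, are used for a scalar system in [8].

Section II defines resilience and states the main theorems. Section III constructs the compensator and studies its cost. Section IV gives examples, and Section V concludes.

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\mathrm{dg}(M_i)$ for a block-diagonal matrix. The set $\mathcal{RH}_\infty$ consists of the proper real-rational matrices with all poles in $|z|<1$. A transfer matrix $T(z)=\sum_t T(t)z^{-t}$ is identified with its impulse response, and $*$ is convolution on $\mathbb Z$. Signals starting at $t=0$ are extended by zero, and $x^+$ means $x(t+1)$. A signal *decays* if it is $O(\lambda^t)$ for some $\lambda<1$. LTI systems are finite-dimensional, and their stability means internal stability.

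## II. Resilient Networked Systems

### A. Definition of Resilient Networked Systems

We consider the network
$$
\Sigma:\quad x^+=Ax+Bu+Rv,\qquad y=Cx+Dv,\qquad w=Sx. \tag{1}
$$
Here $u=(u_1,\dots,u_N)$ and $y=(y_1,\dots,y_N)$ are the ports of the local controllers, and $v$ and $w$ are the trusted actuators and sensors. The $i$-th controller is validated against the local model
$$
\Sigma_i:\quad x_i^+=A_ix_i+B_iu_i+f_i,\qquad y_i=C_ix_i+h_i, \tag{2}
$$
where $(A_i,B_i)$ is stabilizable, $(A_i,C_i)$ is detectable, and $f_i,h_i$ are disturbances. Typically $\Sigma$ is an interconnection of the $\Sigma_i$. We need no such relation, so sampled continuous-time networks are included.

A *local controller* $\kappa_i$ and a *supervisor* $\Phi$ are sequences of measurable maps
$$
u_i(t)=\kappa_{i,t}(y_i(0),\dots,y_i(t),\omega_i),\qquad v(t)=\Phi_t(w(0),\dots,w(t),\omega_0).
$$
The random seeds $\omega_0,\dots,\omega_N$ and the initial state $x(0)$ are independent.

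**Definition 1.** The controller $\kappa_i$ is *locally stabilizing* if the following holds for almost every $\omega_i$: for every $x_i(0)$ and all decaying $f_i,h_i$, the signals $x_i,u_i$ of the isolated loop $(\Sigma_i,\kappa_i)$ decay.

**Definition 2.** A supervisor makes $\Sigma$ *resilient* if $(x,u,v)\to0$ almost surely, for every $x(0)$ and all locally stabilizing controllers. Following [1], an LTI compensator $\Phi$ makes $\Sigma$ *weakly resilient* if $(\Sigma,\Phi,\{\kappa_i\})$ is stable whenever each $\kappa_i$ is an LTI controller stabilizing $\Sigma_i$.

Fix $F_i,H_i$ such that $A_i+B_iF_i$ and $A_i-H_iC_i$ are Schur, and define
$$
\xi_i^+=A_i\xi_i+B_iu_i+H_i\rho_i,\qquad \rho_i=y_i-C_i\xi_i,\qquad q_i=u_i-F_i\xi_i. \tag{3}
$$
The residual $\rho_i$ is what the local model fails to predict. The signal $q_i$ is the deviation from the nominal observer-based controller. We use two facts.

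- **(F1)** In the isolated loop, $x_i-\xi_i$ obeys a stable equation driven only by $f_i,h_i$, and $\xi_i$ obeys a stable equation driven by $q_i,\rho_i$. Hence any causal rule $\rho_i\mapsto q_i$ that preserves decay defines a locally stabilizing controller $u_i=F_i\xi_i+q_i$.
- **(F2)** In the network, $(\xi_i,u_i,y_i)$ is a trajectory of the isolated loop with $f_i=H_i\rho_i$ and $h_i=\rho_i$. Hence, if $\kappa_i$ is locally stabilizing and $\rho_i$ decays, then $\xi_i,u_i,q_i$ decay.

With $\chi=(x,\xi)$, equations (1) and (3) take the form
$$
\chi^+=\mathbf A\chi+\mathbf Bq+\mathbf Rv,\qquad \rho=\mathbf C\chi+Dv,\qquad w=\mathbf S\chi. \tag{4}
$$
We call $\Sigma$ *nominally stabilizable* if $(\mathbf A,\mathbf R)$ is stabilizable and $(\mathbf A,\mathbf S)$ is detectable. This is necessary for both properties in Definition 2. Indeed, $q=0$ with any $\xi(0)$ is a locally stabilizing choice. No supervisor can then move an uncontrollable mode, or distinguish initial states that differ by an unobservable one.

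### B. Characterization of Networks That Can Be Made Resilient

Suppose that $\Sigma$ is nominally stabilizable, and fix $\mathbf F,\mathbf H$ such that $\mathbf A+\mathbf R\mathbf F$ and $\mathbf A-\mathbf H\mathbf S$ are Schur. Define
$$
\hat\chi^+=\mathbf A\hat\chi+\mathbf Rv+\mathbf He,\qquad e=w-\mathbf S\hat\chi,\qquad \nu=v-\mathbf F\hat\chi, \tag{5}
$$
with $\hat\chi(0)=0$. Putting $\tilde\chi=\chi-\hat\chi$, we obtain the stable system
$$
\begin{aligned}
\tilde\chi^+&=(\mathbf A-\mathbf H\mathbf S)\tilde\chi+\mathbf Bq, & e&=\mathbf S\tilde\chi,\\
\hat\chi^+&=(\mathbf A+\mathbf R\mathbf F)\hat\chi+\mathbf R\nu+\mathbf He,\quad & \rho&=\mathbf C\tilde\chi+(\mathbf C+D\mathbf F)\hat\chi+D\nu .
\end{aligned} \tag{6}
$$
Let $T_1:q\mapsto\rho$, $T_2:\nu\mapsto\rho$ and $T_3:q\mapsto e$ be its transfer matrices. By the Youla parametrization [12], the maps $q\mapsto\rho$ obtained from LTI compensators stabilizing (4) are exactly
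$$
M=T_1+T_2QT_3,\qquad Q\in\mathcal{RH}_\infty. \tag{7}
$$
For an arbitrary supervisor, induction in (5) shows that $\nu(t)$ is a function of $e(0),\dots,e(t)$ and $\omega_0$.

The $k$-th *cut* of an ordering $(i_1,\dots,i_N)$ of the subsystems is the pair
$$
W=\{i_1,\dots,i_k\},\qquad U=\{i_k,\dots,i_N\}.
$$
Note that $i_k$ belongs to both sets. Let superscripts select the block rows in $W$ and the block columns in $U$. The cut is *decouplable* if
$$
T_1^{WU}+T_2^{W}QT_3^{U}=0 \tag{8}
$$
has a solution $Q\in\mathcal{RH}_\infty$. This is the standard problem of disturbance decoupling by measurement feedback with stability.

Next, we introduce the **probing controller**. It stores integers $m_i$ and $\tau_i$, initially $1$ and $0$. At time $t$, it raises an *alarm* if $|\rho_i(t)|>4^{-t/m_i}$. At an alarm it increases $m_i$ by one and sets $\tau_i=t$. In either case it then applies
$$
q_i(t)=2^{-(t-\tau_i)/m_i}\,g_i(t). \tag{9}
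$$
The vectors $\xi_i(0),g_i(0),g_i(1),\dots$ are independent and standard Gaussian.

This controller is locally stabilizing. If $\rho_i$ decays, no alarm can occur once $m_i$ and $t$ are large, so there are finitely many alarms. Since $g_i(t)=O(t)$ almost surely, $q_i$ decays, and (F1) applies.

**Theorem 1.** *Let $\Sigma$ be nominally stabilizable. The following are equivalent.*

*(a) Some supervisor makes $\Sigma$ resilient.*

*(b) Some LTI compensator makes $\Sigma$ weakly resilient.*

*(c) There is an ordering whose $N$ cuts are all decouplable.*

*Suppose that these conditions fail, every subsystem uses the probing controller, and $x(0)$ is standard Gaussian. Then, for every supervisor,*
$$
\Pr\{(x,u,v)\to0\}=0 .
$$

*Proof:* The proof is given in the Appendix. ∎

The rule (9) has no tuning parameter, and is the same for all networks and all supervisors. However, it satisfies no uniform gain bound, and Theorem 1 only excludes convergence. Both points can be improved outside a boundary case.

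Call a cut *strictly blocked* if (8) has no proper real-rational solution with poles in $|z|\le1$. If $T_2^W$ and $T_3^U$ have constant rank on the unit circle, a cut that is not decouplable is strictly blocked, as shown in the proof of Lemma 1.

The **echo controller** has one integer parameter $L$. It divides time into blocks $I_b=\{bL,\dots,(b+1)L-1\}$ and applies
$$
q_i(t)=a_i(b)g_i(t)\ \ (t\in I_b),\qquad a_i(b+1)=\Big\lceil\max\Big\{\tfrac12a_i(b),\ L\max_{t\in I_b}|\rho_i(t)|\Big\}\Big\rceil_2 . \tag{10}
$$
Here $a_i(0)=1$, and $\lceil\cdot\rceil_2$ rounds up to an integer power of two. The entries of the $g_i(t)$ are independent standard Gaussians conditioned on $[-L,L]$, and $\xi_i(0)$ is an independent standard Gaussian vector.

Since $a_i(b+1)\le\max\{a_i(b)/2,\,2L\max_{I_b}|\rho_i|\}$, there is a constant $c_L$ such that, for every seed,
$$
|q_i(t)|\le c_L\max\Big\{\theta^t,\ \max_{s<t}\theta^{t-s}|\rho_i(s)|\Big\},\qquad \theta=2^{-1/L}. \tag{11}
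$$
Thus each isolated loop has a uniform exponential decay rate and a finite gain.

**Theorem 2.** *Let $\Sigma$ be nominally stabilizable, and suppose that every ordering has a strictly blocked cut. Then there is $L_0$ with the following property. If every subsystem uses the echo controller with the same $L\ge L_0$, and $x(0)$ is standard Gaussian, then for every supervisor*
$$
\limsup_{t\to\infty}|(x(t),u(t),v(t))|^{1/t}\ge2^{1/L}\quad\text{almost surely.}
$$

*Proof:* The proof is given in the Appendix. ∎

**Remark 1.** Under the hypotheses of Theorem 2, any given deterministic supervisor is also defeated by deterministic *linear* time-varying controllers. Fix a divergent sample path, and consider
$$
\eta_i^+=\theta\eta_i+k_i(t)^{\sf T}\rho_i,\qquad q_i=l_i(t)\eta_i,\qquad \eta_i(0)=1 .
$$
Choose $k_i=\rho_i/|\rho_i|$ (zero if $\rho_i=0$) and $l_i=q_i/\eta_i$ along that path. These coefficients are bounded by (11), and the resulting controllers reproduce the path.

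## III. Compensator Design for Resilience

Condition (c) allows a different compensator for each cut. We now combine them into one.

**Proposition 1.** *Let $\Sigma$ be nominally stabilizable and satisfy (c). Then there is $Q\in\mathcal{RH}_\infty$ such that $M$ in (7) is strictly block lower triangular in the ordering of (c). The LTI compensator $\Phi$ given by (5) and $\nu=Qe$ makes $\Sigma$ both resilient and weakly resilient, and $(x,u,v)$ decays. Moreover, the compensated transfer matrix $\Sigma_\Phi(z):u\mapsto y$ is a cascade: it is block lower triangular with diagonal blocks $P_i=C_i(zI-A_i)^{-1}B_i$.*

*Proof:* Let $Q_k$ solve (8) for the $k$-th cut $(W_k,U_k)$. The scalar functions in $\mathcal{RH}_\infty$ form a principal ideal domain, so Hermite and Smith forms exist [12]. The Hermite form gives a unimodular $V$ such that $T_2^{W_k}V=[\Theta_k\ \ 0]$ for all $k$, where $\Theta_k$ has full column rank $n_k$ and $0=n_0\le n_1\le\dots\le n_N$.

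Put $Z_k=V^{-1}Q_k$. For $l\le k$, both $Q_l$ and $Q_k$ solve (8) on the rows $W_l$ and the columns $U_k$. Hence the first $n_l$ rows of $(Z_l-Z_k)T_3^{U_k}$ vanish. Form $Z$ by taking rows $n_{l-1}+1,\dots,n_l$ from $Z_l$ for each $l$, and setting any remaining rows to zero. The first $n_k$ rows of $(Z-Z_k)T_3^{U_k}$ then vanish. Thus $Q=VZ$ solves (8) for every cut, which is the stated triangularity.

With a stable realization of $Q$, the signal $\rho-M*q$ decays for all initial states. Hence $\rho_{i_1}$ decays, and so does $q_{i_1}$ by (F2). By induction along the ordering, all of $\rho$ and $q$ decay. So do all states of (6) and of $Q$, and therefore $(x,u,v)$. The state of a stabilizing LTI controller also decays, because it is part of the stable loop in (F2).

Finally, (3) gives $y=\mathrm{dg}(P_i)u+N_1\rho$ and $u=N_2q+N_3\rho$, where the $N_j$ are block-diagonal transfer matrices and $N_2(\infty)=I$. Therefore
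$$
\Sigma_\Phi-\mathrm{dg}(P_i)=N_1M(N_2+N_3M)^{-1},
$$
which is strictly block lower triangular. ∎

An ordering is a maximal chain of subsets of $\{1,\dots,N\}$. Hence (c) can be decided by $N2^{N-1}$ decoupling tests and a path search. The combinatorial part of this problem is hard.

**Corollary 1.** *It is NP-hard to decide whether a network with rational data can be made resilient. The same holds for weak resilience.*

*Proof:* We use the betweenness problem, which is NP-complete [13]. Given triples $(i,j,k)$ of distinct indices, it asks for an ordering in which $j$ lies between $i$ and $k$ for every triple.

Take $A=0$, $B=I$, $R=0$, and $(A_i,B_i,C_i)=(0,I,0)$. With all gains in (3) and (5) equal to zero, we have $T_1=z^{-1}C$, $T_2=D$ and $T_3=z^{-1}S$. For each triple, give each of its three subsystems a new scalar state, input and output, and add two actuators and two sensors:
$$
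y_j'=x_i'+v',\quad w'=x_i'+x_k';\qquad y_i'=x_j'+v'',\quad y_k'=v'',\quad w''=x_j' .
$$
The matrices $T_1,T_2,T_3$ are direct sums over these groups of equations. Hence (8) is solvable if and only if it is solvable for each group.

The first group fails exactly when $j\in W$ and $i,k\in U$, since its scalar entry of $Q$ must then equal both $-1$ and $0$. Likewise, the second fails exactly when $j\in U$ and $i,k\in W$. An ordering avoids both kinds of cut exactly when $j$ lies between $i$ and $k$. Theorem 1 completes the reduction. ∎

Next, we let the designer choose the trusted channels. Consider the output-coupled network
$$
x_i^+=A_ix_i+B_iu_i+J_i\sum_{j\ne i}Y_{ij}C_jx_j,\qquad y_i=C_ix_i, \tag{12}
$$
with scalar $u_i,y_i$ and $Y_{ii}=0$. Assume that $P_i$ and $G_i=C_i(zI-A_i)^{-1}J_i$ are nonzero. Define
$$
\mu(Y)=\min\{\operatorname{rank}(Y-Y_0):\ Y_0\text{ is real and its graph is acyclic}\}.
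$$

**Corollary 2.** *Add arbitrary matrices $R,D,S$ to (12), as in (1). Every supervisor that makes the network resilient needs $\dim v\ge\mu(Y)$ and $\dim w\ge\mu(Y)$. For a suitable choice of channels, a static compensator attains both bounds. Moreover, fix a coupling graph, and let $f$ be the least number of vertices meeting all its directed cycles. For almost all weights on this graph,*
$$
f/2\le\mu(Y)\le f .
$$

*Proof:* Take a minimizer $Y_0$ and a rank factorization $Y_0-Y=R_0S_0$. Put $R=\mathrm{dg}(J_i)R_0$, $S=S_0\,\mathrm{dg}(C_i)$, $D=0$ and $v=w$. The coupling becomes $Y_0$, and Definition 1, applied along a topological ordering, gives resilience.

Conversely, suppose that some supervisor makes the network resilient. Then Theorem 1 and Proposition 1 give a cascade $\Sigma_\Phi$. The uncompensated transfer matrix $P$ and this cascade satisfy
$$
P^{-1}=\mathrm{dg}(P_i)^{-1}(I-\mathrm{dg}(G_i)Y),\qquad \Sigma_\Phi^{-1}=\mathrm{dg}(P_i)^{-1}(I-\mathrm{dg}(G_i)Y_0(z))
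$$
for some strictly lower triangular $Y_0(z)$. Hence $Y-Y_0(z)$ has the same rank as $\Sigma_\Phi-P$, which factors through both $v$ and $w$. Evaluation at a real point that is not a pole proves the lower bounds.

Setting to zero the rows of $Y$ at $f$ vertices meeting all cycles gives $\mu\le f$. For the other inequality, take weights at which no minor vanishes unless it vanishes identically. Order the vertices so that a minimizer $Y_0$ is strictly lower triangular. Then $Z=Y-Y_0$ agrees with $Y$ on and above the diagonal.

Mark the indices of the $\mu$ rows of $Z$ that are not spanned by earlier rows, and of the $\mu$ columns that are not spanned by later columns. Suppose that $i<j$ are both unmarked. The submatrix of $Y$ with rows $\le i$ and columns $\ge j$ then has the same rank as the one with rows $<i$ and columns $>j$. Border a maximal nonsingular submatrix of the latter by row $i$ and column $j$. If $Y_{ij}$ were a weight of the graph, it would have a nonzero coefficient in the resulting minor, so the rank would increase. Thus $Y_{ij}=0$. Every cycle uses an entry above the diagonal, so it meets a marked vertex. Hence $f\le2\mu$. ∎

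**Remark 2.** For a fixed ordering, the minimization in $\mu(Y)$ is a minimal rank completion problem of the kind studied in [14]. Feedback vertex sets appear as sufficient control sets in [15]. Corollary 2 adds a lower bound that holds for every causal supervisor.

## IV. Examples

### A. A Ring of Two Subsystems

Consider $x_1^+=u_1$ and $x_2^+=u_2$, with local models $(A_i,B_i,C_i)=(0,1,0)$ and
$$
y_1(t)=x_2(t)+v_1(t)-\lambda v_1(t-1),\qquad y_2=x_1+v_2,\qquad w=x_2 .
$$
With zero gains in (3) and (5), formula (7) becomes
$$
M=z^{-1}\begin{bmatrix}0&1+(1-\lambda z^{-1})Q_1\\ 1&Q_2\end{bmatrix}.
$$
Only the ordering $(1,2)$ is possible, and it requires $Q_2=0$ and $Q_1=-z/(z-\lambda)$. Thus the network can be made resilient exactly when $|\lambda|<1$. If $|\lambda|>1$, echo controllers force exponential divergence under every supervisor.

In contrast, for every $\lambda$, one adaptive supervisor handles all stabilizing *LTI* local controllers, which here are the stable ones. With such controllers, the system from $v$ to $w$ is stabilizable, since $v=(0,-x_1)$ opens the loop. It is detectable, since $v=0$ and $w=0$ open the loop.

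As in [7], enumerate the LTI compensators with rational coefficients, each infinitely often. Start the $k$-th one from zero state at time $t_k$, and pass to the next when
$$
|w(t)|+|v(t)|>k^{t_k+1}\Big(1+\max_{s<t_k}|v(s)|\Big)2^{-(t-t_k)/k}.
$$
For fixed controllers and initial states, the norm of the state at $t_k$ is at most $c^{t_k+1}(1+\max_{s<t_k}|v(s)|)$ for some $c$. A fixed stabilizing compensator is therefore never abandoned when $k$ is large. Hence the switching stops, $v$ and $w$ decay, and the state decays by detectability. This shows that Theorem 1 would be false if only LTI incidents were allowed in (a).

### B. All-to-All Coupling

Suppose that all pairs of subsystems in (12) are coupled, as generators typically are after load buses have been eliminated. For $N\ge2$ and almost all weights, $\mu(Y)$ equals $k=\lceil N/2\rceil$.

Indeed, in any ordering, the upper right $k\times k$ block of $Y$ lies on or above the diagonal and is nonsingular. This gives $\mu\ge k$. For $i>k$, the first $k$ rows have full column rank on columns $i,\dots,N$, so a combination of them matches row $i$ there. This gives $\mu\le k$.

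Five such subsystems therefore need exactly three trusted actuators and three trusted sensors. Cancelling all incoming couplings of selected subsystems would take four of each.

## V. Conclusion

We have characterized the discrete-time linear networks that a causal supervisor can protect against all locally stabilizing controllers. The design principle of [1], namely forming a cascade by linear compensation, succeeds whenever any supervisor does. When a nominally stabilizable network admits no such cascade, one decentralized attack defeats all supervisors.

The results concern incidents of unrestricted gain that may affect all local controllers. When the obstruction lies on the unit circle, we have proved non-convergence but not divergence. Supervisors acting in continuous time, and incidents that destabilize the isolated loops, are not covered.

## Appendix

### Proof of Theorem 1

Proposition 1 shows that (c) implies (a) and (b). By Fubini's theorem, the implication from (a) to (c) follows once the probing controllers are shown to succeed whenever (c) fails.

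We first show that (b) implies (c). The compensator in (b) stabilizes (4), so it produces a strictly proper map $M$ of the form (7). Draw an arc $j\to i$ whenever $M_{ij}\neq0$, allowing $i=j$. Suppose that there is a cycle, and take a shortest one, $j_1\to\dots\to j_s\to j_1$. There are no other arcs among its vertices.

With indices modulo $s$, choose a real $z_0>1$ and real vectors $\eta_l$ such that $M_{j_{l+1}j_l}(z_0)\eta_l\ne0$. Choose matrices $E_{j_{l+1}}$ mapping these vectors to $\eta_{l+1}$, and put $E_i=0$ off the cycle. The LTI controllers $q_i=E_i\rho_i$ stabilize the local models. The network, however, has a solution with $q_{j_l}(t)=z_0^t\eta_l$, which contradicts (b). Hence the graph is acyclic, and a topological ordering satisfies (c).

Next, we convert the failure of (8) into two sequences $d$ and $p$. The input $d$ is invisible to the supervisor up to time zero. The weight $p$ detects an effect of $d$ that no later action can cancel.

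**Lemma 1.** *Let $(W,U)$ be a cut that is not decouplable. Then there are $r_*\ge1$, an integer $t_*\ge0$, and real sequences $p,d$ on $\mathbb Z$ with the following properties. The rows $p(t)$ act on $\rho$ and vanish outside the blocks in $W$. The columns $d(t)$ are values of $q$ and vanish outside the blocks in $U$. Moreover:*

*(i) $p(t)$ and $d(t)$ vanish for $t>t_*$, and $|p(t)|+|d(t)|\le c_rr^t$ on $\mathbb Z$ for every $0<r<r_*$.*

*(ii) $(T_3*d)(t)=0$ for $t\le0$, and $(p*T_1*d)(0)=1$.*

*(iii) $(p*T_2)(t)=0$ for $t<0$. If $\nu$ vanishes for $t<0$, $\nu(t)=o(r_*^t)$, and $T_2*\nu=O(r^t)$ for some $r<r_*$, then $p*(T_2*\nu)=(p*T_2)*\nu$.*

*If the cut is strictly blocked, one can take $r_*>1$.*

*Proof:* Choose unimodular $V_1,\dots,V_4$ such that $V_1T_2^WV_2$ and $V_3T_3^UV_4$ are in Smith form. Denote their diagonal entries by $\beta_k$ and $\gamma_l$, taken as zero beyond the ranks. Then (8) splits into the scalar equations
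$$
(V_1T_1^{WU}V_4)_{kl}+\beta_kZ_{kl}\gamma_l=0 .
$$
One of these has no solution in $\mathcal{RH}_\infty$. Let $\ell$ be the corresponding row of $V_1$, let $\ell'$ be the corresponding column of $V_4$, and put $h=\ell T_1^{WU}\ell'$. There is a point $z_0$, with $1\le|z_0|\le\infty$, at which $h$ vanishes to lower order than $\beta_k\gamma_l$. If $\beta_k\gamma_l=0$, we take $z_0=\infty$.

If all such obstructions lie on the unit circle, scalar division gives a proper solution of (8) with poles in $|z|\le1$. Thus a strictly blocked cut allows $|z_0|>1$. Conversely, an obstruction with $|z_0|>1$ excludes such a solution. Constant rank on the circle means that no nonzero $\beta_k$ or $\gamma_l$ vanishes there, which proves the claim made in Section II-B.

Let $\varphi$ equal $z^{-1}$, $1-z_0/z$, or $(1-z_0/z)(1-\bar z_0/z)$, according as $z_0$ is infinite, real, or nonreal. Choose integers $a,a'\ge0$ such that $\varphi^a$ divides $\beta_k$, $\varphi^{a'}$ divides $\gamma_l$, and $a+a'$ exceeds the order of $h$ at $z_0$. Then $\varphi^{-a}\ell T_2^W$ and $T_3^U\ell'\varphi^{-a'}$ belong to $\mathcal{RH}_\infty$, whereas $\varphi^{-a-a'}h$ has a pole at $z_0$.

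Put $r_*=\min\{|z_0|,2\}$. Choose $r_0<1$ exceeding the moduli of the poles of $\ell,\ell'$ and of the eigenvalues of (6). Let $p^0,d^0$ be the Laurent coefficients of $\varphi^{-a}\ell$ and $\varphi^{-a'}\ell'$ in $r_0<|z|<r_*$, padded with zero blocks. Both $p^0*T_2$ and $T_3*d^0$ vanish for $t<0$. On the other hand, $(p^0*T_1*d^0)(-s)\neq0$ for some $s\ge1$. Otherwise $\varphi^{-a-a'}h$ would be analytic in $|z|>r_0$, including infinity.

Delay $d^0$ by $s$ steps, and truncate both sequences after a large time $t_*$. The removed tails are supported on positive times, so the vanishing statements in (ii) and (iii) hold. By absolute convergence, $(p*T_1*d)(0)$ remains nonzero, and we normalize it to one. Cauchy's estimates and the truncation give (i).

It remains to prove the identity in (iii). It holds for the causal tail $p^0-p$, since all sums are then finite. For $p^0$, put
$$
\delta=p^0*(T_2*\nu)-(p^0*T_2)*\nu .
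$$
Then $\varphi^a*\delta=0$ on $\mathbb Z$, and $\delta(t)=o(r_*^t)$ as $t\to\infty$. If $z_0=\infty$, the first relation gives $\delta=0$. Otherwise $\delta$ is a sum of polynomial multiples of $z_0^t$ and $\bar z_0^t$, and the second relation gives $\delta=0$. ∎

We record two consequences. First, let $\rho^0$ be the response of (6) to $\chi(0)$ and $q$ with $\nu=0$, so that $\rho=\rho^0+T_2*\nu$. Define
$$
\Lambda_t=(p*\rho^0)(t),\qquad \Gamma_t=((p*T_2)*\nu)(t),\qquad \psi(t)=\Lambda_t+\Gamma_t .
$$
Here $\Lambda_t$ is linear in $(\chi(0),q)$, while $\Gamma_t$ is a function of $e(0),\dots,e(t)$ and $\omega_0$. By (iii),
$$
\psi=p*\rho\quad\text{if }\ \nu=o(r_*^t)\ \text{ and }\ q,\rho=O(r^t)\text{ for some }r<r_* . \tag{13}
$$

Second, for $t\ge t_*$, consider the perturbation
$$
\delta q(s)=d(s-t)\ \ (s\ge0),\qquad \delta\chi(0)=\sum_{s<0}(\mathbf A-\mathbf H\mathbf S)^{-s-1}\mathbf B\,d(s-t). \tag{14}
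$$
It satisfies $|\delta\chi(0)|\le c_rr^{-t}$ for $r_0<r<r_*$. To find its effect, drive (6) on all of $\mathbb Z$ by $q=d(\cdot-t)$ and $\nu=0$. By (ii), $e$ vanishes up to time $t$. Hence $\hat\chi(0)=0$, and the restriction to $s\ge0$ is exactly the response to (14). Since $p$ vanishes after $t_*$, we obtain
$$
\delta e(s)=0\ \ (0\le s\le t),\qquad \delta\Lambda_{t'}=(p*T_1*d)(t'-t)\ \ (t'\ge t_*). \tag{15}
$$
In particular, $\delta\Lambda_t=1$. We turn this into a probability bound by the following standard fact.

**Lemma 2.** *Let $\Lambda$ be a square-summable linear form in independent standard Gaussian variables, and let $\mathcal F$ be generated by finitely many other such forms. Suppose that the latter vanish at $\delta\in\ell^2$, and that $\Lambda(\delta)=1$. Then, for every $\mathcal F$-measurable $\Gamma$,*
$$
\Pr\{|\Lambda+\Gamma|\le\varepsilon\mid\mathcal F\}\le\varepsilon\|\delta\|_2 .
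$$

*Proof:* The component of $\Lambda$ orthogonal to the other forms is Gaussian and independent of $\mathcal F$. It equals one at $\delta$, so its standard deviation is at least $1/\|\delta\|_2$. Its density is therefore at most $\|\delta\|_2/\sqrt{2\pi}$. ∎

Now suppose that (c) fails and the probing controllers are used. Fix $\omega_0$, and let $\mathcal E$ be the event $(x,u,v)\to0$. The states $\xi$ and $\hat\chi$ are those of stable filters driven by $(u,y)$ and $(v,w)$. Hence $q\to0$ and $\nu\to0$ on $\mathcal E$.

At an alarm, $q_i(t)=g_i(t)$, and $g_i(t)$ is independent of the past and of the alarm decision. By the conditional Borel–Cantelli lemma, infinitely many alarms at subsystem $i$ almost surely imply $|q_i(t)|>1$ infinitely often. Thus the record of all alarms is almost surely finite on $\mathcal E$. There are countably many finite records. It suffices to fix one, and to show that the event $\mathcal E'$ that it occurs together with $\mathcal E$ is null.

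The record determines deterministic amplitudes $a_i(t)>0$ in (9), and final values $\theta_i=2^{-1/m_i}$. For large $t$, we have $a_i(t)=\theta_i^{t-\tau_i}$, and also $|\rho_i(t)|\le\theta_i^{2t}$ on $\mathcal E'$. Introduce an auxiliary system with the same supervisor, in which $q_i(t)=a_i(t)g_i(t)$ regardless of the residuals. It agrees with the true system on $\mathcal E'$. In it, $e(s)$ and $\Lambda_t$ are square-summable linear forms in $(\chi(0),g)$.

Order the subsystems by nondecreasing $\theta_i$. Some cut $(W,U)$ of this ordering is not decouplable. Apply Lemma 1 to it, and put
$$
\theta=\max_{i\in W}\theta_i=\min_{j\in U}\theta_j .
$$
Almost surely on $\mathcal E'$, (13) applies. Using (i) with $\theta^2<r<\theta$, we obtain
$$
|\psi(t)|\le c\sum_{s\ge0}r^{t-s}\theta^{2s}=o(\theta^t), \tag{16}
$$
where $c$ may depend on the sample path.

In the auxiliary system, multiply (14) by $\theta^t$ and regard it as a perturbation $\delta$ of $(\chi(0),g)$. For $j\in U$, the ratio $a_j(s)/\theta^s$ is bounded away from zero. Taking $\max\{\theta,r_0\}<r<1$, we get
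$$
|\delta g_j(s)|=\frac{\theta^t|d_j(s-t)|}{a_j(s)}\le c\,(\theta/r)^{t-s},\qquad |\delta\chi(0)|\le c\,(\theta/r)^t ,
$$
and $\delta g(s)=0$ for $s>t+t_*$. Hence $\|\delta\|_2$ is bounded uniformly in $t$. By (15), Lemma 2 applies to $\theta^{-t}\Lambda_t$, with $\mathcal F$ generated by $e(0),\dots,e(t)$. It gives
$$
\Pr\{|\psi(t)|\le\varepsilon\theta^t\}\le c\,\varepsilon\qquad(t\ge t_*,\ \varepsilon>0).
$$
By Fatou's lemma, (16) has probability zero in the auxiliary system. Hence $\Pr(\mathcal E')=0$. ∎

### Proof of Theorem 2

Fix $\omega_0$, and apply Lemma 1 with $r_*>1$ to every strictly blocked cut. There are finitely many cuts. We can therefore choose $\sigma<1$ such that, for all of them, $1/\sigma<r_*$, the sequences $p$, $d$, $p*T_1$ and $p*T_1*d$ are $O(\sigma^{|t|})$, and $\delta\chi(0)$ in (14) is $O(\sigma^t)$.

Put $K=16N$. Take $L$ larger than every $t_*$, and so large that
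$$
2^{K/L}\le\sigma^{-1/2}. \tag{17}
$$
Below, $c$ and $c_0$ denote constants that depend only on the system, the fixed gains and the choices of $p,d,\sigma$.

Let $\mathcal E$ be the event that the limit superior in the theorem is less than $2^{1/L}$. On $\mathcal E$, the signals $\rho,q,\nu$ are $O(r^t)$ for some $1\le r<2^{1/L}$. Hence (13) holds, and $a_i(b)=o(2^b)$ by (10). Thus $\mathcal E$ is the increasing union of the events
$$
\mathcal E_n=\mathcal E\cap\{a_i(b)\le2^b\text{ for all }i\text{ and all }b\ge n\}.
$$
It suffices to show that $\Pr(\mathcal E_n)\to0$.

**Step 1: There are few amplitude schedules.** The numbers
$$
\Delta_i(b)=1+\log_2\frac{a_i(b+1)}{a_i(b)}
$$
are nonnegative integers. Put $\Delta=\sum_i\Delta_i$. On $\mathcal E_n$, we have $\sum_{b<2n}\Delta(b)\le4nN$. Hence the *schedule* $(a_i(b))_{i,\,b\le2n}$ takes at most $\binom{6nN}{2nN}\le2^{6nN}$ values.

Fix such a schedule. Call $b\in\{1,\dots,n\}$ *calm* if $\sum_{b'\in I}\Delta(b')\le K|I|$ for every integer interval $I\subset[0,2n)$ containing $b$. The intervals violating this inequality have a subfamily with the same union that covers no point more than twice. Their union thus has at most $8nN/K=n/2$ points. So at least $n/2$ blocks are calm.

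For a calm $b$ and every $i$,
$$
2^{-K(|b'-b|+1)}\le\frac{a_i(b')}{a_i(b)}\le2^{K(|b'-b|+1)}\qquad(0\le b'\le2n). \tag{18}
$$
On $\mathcal E_n$, this also holds for $b'>2n$. Indeed, amplitudes at most halve in each block, and $a_i(b')/a_i(b)\le2^{b'+b}\le2^{3(b'-b)}$.

At each calm $b$, order the subsystems by nondecreasing $a_i(b)$, and select a strictly blocked cut. One cut $(W,U)$ is selected on a set $\mathcal B$ of at least $n/(N2^N)$ calm blocks. We fix this cut and this set, which depend only on the schedule, and put
$$
\alpha_b=\max_{i\in W}a_i(b)=\min_{j\in U}a_j(b)\qquad(b\in\mathcal B).
$$

**Step 2: The statistic $\psi$ must be small on $\mathcal B$.** Suppose that $\mathcal E_n$ occurs with the fixed schedule. For $i\in W$, $b\in\mathcal B$ and $s\in I_{b'}$, equations (10), (17) and (18) give
$$
|\rho_i(s)|\le\frac{a_i(b'+1)}L\le\frac{c\,\alpha_b}L\,\sigma^{-|s-bL|/2}.
$$
Hence $|(p*\rho)(bL)|\le c\alpha_b/L$.

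Introduce an auxiliary system with the same supervisor, in which $q$ follows the fixed schedule before time $2nL$ and is zero afterwards. It has the same $\Gamma_{bL}$ as the true system. The two values of $\Lambda_{bL}$ differ by at most
$$
\sum_{s\ge2nL}|(p*T_1)(bL-s)|\,|q(s)|\le c\,\alpha_bL\sum_{s\ge2nL}\sigma^{s/2}2^{2s/L}\le c\,\alpha_bL\sigma^{L/2}.
$$
Here we used $|q(s)|\le cL2^{s/L}$, $\alpha_b\ge2^{-b}\ge2^{-s/L}$ and (17). Since $L^2\sigma^{L/2}$ is bounded, (13) shows that the auxiliary system satisfies
$$
|\psi(bL)|\le c_0\alpha_b/L\qquad\text{for all }b\in\mathcal B. \tag{19}
$$

**Step 3: The event (19) is unlikely.** First let the $g_i(t)$ in the auxiliary system be untruncated Gaussians. Add independent standard Gaussians $\zeta_b$ for $b\in\mathcal B$, and define
$$
\tilde\Lambda_b=\Lambda_{bL}/\alpha_b+\zeta_b/L,\qquad \tilde\psi_b=\tilde\Lambda_b+\Gamma_{bL}/\alpha_b .
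$$
Let $\mathcal F_b$ be generated by the linear forms $e(0),\dots,e(bL)$ and $\tilde\Lambda_{b'}$, where $b'\in\mathcal B$ and $b'<b$. Then $\Gamma_{bL}$ and all earlier $\tilde\psi_{b'}$ are $\mathcal F_b$-measurable.

Take $\alpha_b$ times the perturbation (14) with $t=bL$. Extend it by
$$
\delta\zeta_{b'}=-L\,\frac{\alpha_b}{\alpha_{b'}}\,(p*T_1*d)((b'-b)L)\qquad(b'\in\mathcal B,\ b'<b),
$$
with all other $\delta\zeta_{b'}$ equal to zero. Since $L>t_*$, it affects $q$ only in blocks up to $b$. By (15), it leaves the generators of $\mathcal F_b$ unchanged and changes $\tilde\Lambda_b$ by one. Moreover, (17), (18) and $a_i(0)=1$ give
$$
|\delta g(s)|\le c\,\sigma^{|s-bL|/2},\qquad |\delta\chi(0)|\le c\,\sigma^{bL/2},\qquad |\delta\zeta_{b'}|\le cL\,\sigma^{(b-b')L/2}.
$$
Thus $\|\delta\|_2\le c$, and Lemma 2 yields
$$
\Pr\{|\tilde\psi_b|\le(c_0+1)/L\mid\mathcal F_b\}\le c/L .
$$
By successive conditioning, these events occur for all $b\in\mathcal B$ with probability at most $(c/L)^{|\mathcal B|}$. They all occur if (19) holds and every $|\zeta_b|\le1$. The latter event is independent of (19) and has probability at least $2^{-|\mathcal B|}$. Hence (19) has probability at most $(2c/L)^{|\mathcal B|}$.

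Finally, the auxiliary system uses $2nL\dim u$ scalar noise variables. Conditioning them on $[-L,L]$ multiplies their joint density by at most $2^n$ when $L$ is large. Summing over the schedules, we obtain, for large $L$,
$$
\Pr(\mathcal E_n)\le2^{7nN}\,(2c/L)^{n/(N2^N)} .
$$
This tends to zero for all $L\ge L_0$, where $L_0$ does not depend on the supervisor or its seed. Hence $\Pr(\mathcal E)=0$. ∎
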